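# Similar Classifiers Form Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove neighbor bounds for arbitrary sets of classifiers. If a class has as many output patterns as shattered sets, then every bottleneck among its patterns forces a bottleneck among its shattered sets. Hence the patterns of separating planes on inputs in general position expand, and single output changes mix them in time polynomial in the number of inputs, whatever the dimension. For $n>100d^3$ inputs in $d$ dimensions, every set of $s$ patterns containing at most half the class has at least $s/(20n\sqrt d)$ neighbors outside it. This is optimal up to an absolute constant.

**Key words** learning theory, Vapnik-Chervonenkis, separating planes, maximum classes, hyperplane arrangements, isoperimetry, rapid mixing.

## 1 Introduction

Fix $n$ inputs, such as the training and test inputs of a learning problem. Each classifier produces an output pattern in $\{0,1\}^n$. Call two patterns neighbors, and join them by an edge, if they disagree on exactly one input. A procedure that changes a classifier gradually moves along the edges of this graph.

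Bax [4] improved VC error bounds by showing that each pattern of a separating plane has $2k$ others within $k$ disagreements. He asked for better bounds for separating planes and for neighbor bounds for other classes. He also observed that training by descent depends on a rich supply of similar classifiers. But a bound for each single pattern does not make a class easy to move through. The class could consist of two dense clusters with very few edges between them. Ruling this out takes a neighbor bound for every *set* of patterns.

We prove such bounds. Our main result applies to every ample class, i.e., every class with as many patterns as shattered sets. It bounds the expansion of the class from below using only the list of shattered sets. For classes that attain the maximum growth function, we find the optimal order in both $n$ and the VC dimension $d$, provided that $n\ge100d^3$.

The closest earlier result is due to Marc [11]. For planes in general position in $R^3$, he proved that a set of $s$ regions, containing at most a fixed fraction of all regions, has $\Omega(s^{2/3})$ boundary edges. We obtain $\Omega(s^{1-1/d})$ in every dimension. We know of no earlier bound of this order for $d\ge4$, and of no earlier expansion bound that is polynomial in both $n$ and $d$.

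Several of our tools come from elsewhere. The edge count in Section 2 is that of Haussler, Littlestone, and Warmuth [8]. Leading monomials were related to shattering by Anstee, Rónyai, and Sali [2]. Rónyai and Mészáros [13] showed that a class is ample exactly when its standard monomials do not depend on the term order, and Section 3.2 is a quantitative relative of that fact. Expansion for matroids is due to Anari, Liu, Oveis Gharan, and Vinzant [1]. The new step is the transfer of a cut from the patterns to the shattered sets.

In the next section, we assign a family of shattered sets to each set of patterns. In Section 3, we show that well separated sets of patterns receive nearly disjoint families, and we derive the neighbor bounds. Then we apply the bounds to separating planes and show that they are sharp.

## 2 Patterns and Shattered Sets

Let $G\subseteq\{0,1\}^n$ contain at least two patterns. A set $Z\subseteq[n]=\{1,\dots,n\}$ is shattered if all $2^{|Z|}$ combinations of outputs on $Z$ occur in $G$. Let $\Sigma$ be the family of shattered sets. The VC dimension $d$ is the largest size of a member of $\Sigma$.

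For $H\subseteq G$, let $e_v(H)$ count the edges inside $H$ that change output $v$, and let $e(H)=\sum_v e_v(H)$. For a family $A$ of sets, let $c_v(A)$ count the members that contain $v$, and let $c(A)=\sum_v c_v(A)=\sum_{Z\in A}|Z|$. Write $A_k$, $A_{\le k}$, and $A_{<k}$ for the members of the indicated sizes. Logarithms have base 2.

View the monomial $y^Z=\prod_{v\in Z}y_v$ as a real function of $y\in G$. If $Z$ is not shattered, then the indicator of a missing combination on $Z$ vanishes on $G$. Expand this indicator, and repeat for the subsets of $Z$.

$$y^Z\in\operatorname{span}\{y^Y: Y\in\Sigma,\ Y\subsetneq Z\}\qquad\text{for }Z\notin\Sigma. \tag{1}$$

So the monomials of $\Sigma$ span the functions on $G$, and $|G|\le|\Sigma|$ [12]. The class is *ample* if $|G|=|\Sigma|$ [3]. Then the monomials of $\Sigma$ form a basis. An ample class is *maximum* if $\Sigma$ consists of all sets of size at most $d$.

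Let $H\subseteq G$, and let the monomials of $D\subseteq\Sigma$ form a basis for the functions on $H$. Deleting output $v$ from $H$ leaves $|H|-e_v(H)$ distinct patterns. The monomials of $D$ that avoid $v$ are independent functions of these shortened patterns. Hence,

$$e_v(H)\le c_v(D),\qquad e(H)\le d|H|. \tag{2}$$

From here through Section 3.4, assume that $G$ is ample. By (1), the monomials of $\Sigma$ that avoid $v$ span the functions of the shortened patterns of $G$. So

$$e_v(G)=c_v(\Sigma). \tag{3}$$

Next, we order $\Sigma$. Let $\ell=\lfloor2\log|G|\rfloor$. Choose $W_1,\dots,W_\ell\subseteq[n]$ so that the weights $\omega_j(Z)=|Z\cap W_j|$ together distinguish the members of $\Sigma$. Such sets exist, since a uniformly random $W_j$ distinguishes a given pair with probability at least $1/2$, and there are fewer than $2^\ell$ pairs. A *signed order* is the lexicographic order by

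$$(|Z|,\pm\omega_1(Z),\dots,\pm\omega_\ell(Z)),$$

for some choice of signs. The *leading set* of a nonzero function is the greatest $Z\in\Sigma$ whose monomial has a nonzero coefficient. The number of leading sets in a space of functions equals its dimension.

For $S\subseteq G$, let $V_S$ be the space of functions that vanish outside $S$. Let $U$ be its family of leading sets under some signed order. Then $|U|=|S|$.

The family $U$ is closed upward in $\Sigma$. To see this, let $f\in V_S$ have leading set $Z$, with $v\notin Z$ and $Z\cup\{v\}\in\Sigma$. Then $y_vf\in V_S$. Each other monomial $y^Y$ of $f$ becomes $y^{Y\cup\{v\}}$. If $v\notin Y$ and $Y\cup\{v\}\in\Sigma$, then $Y\cup\{v\}$ precedes $Z\cup\{v\}$, because the weights are additive. Otherwise, by (1), the product involves only sets of size at most $|Z|$. So $y_vf$ has leading set $Z\cup\{v\}$.

The space $V_S$ is the kernel of restriction to $G\setminus S$. So the monomials of $\Sigma\setminus U$ form a basis for the functions on $G\setminus S$. Let $\tau_v(S)=e_v(G)-e_v(G\setminus S)$ count the edges in direction $v$ that touch $S$. By (2) and (3), for every signed order,

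$$c_v(U)\le\tau_v(S). \tag{4}$$

## 3 Neighbor Bounds for Sets

Let $S$ and $T$ be disjoint nonempty subsets of $G$, and let $X=G\setminus(S\cup T)$. Let $e(S,T)$ count the edges between $S$ and $T$. Define the cost of the separation by

$$b=e(S,T)+d|X|. \tag{5}$$

This covers both cuts through edges ($X=\emptyset$) and cuts through patterns ($e(S,T)=0$). Let $U$ and $U'$ be the leading sets of $V_S$ and $V_T$ under the order with all signs positive. We will show that $U\cap U'$ is small when $b$ is small.

### 3.1 Counting Degrees

Let $P_k$ be the span of the monomials of $\Sigma_{\le k}$. Every signed order compares sizes first, so $|U_{\le k}|=\dim(V_S\cap P_k)$. In particular, $c(U)$ does not depend on the signs. Neither does the total slack in (4). Write this slack for $S$ and for $T$ as

$$\beta=\sum_v\tau_v(S)-c(U),\qquad \beta'=\sum_v\tau_v(T)-c(U'). \tag{6}$$

Since $V_S\cap V_T=0$, the space $(V_S\cap P_k)+(V_T\cap P_k)$ has codimension

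$$\delta_k=|\Sigma_{\le k}|-|U_{\le k}|-|U'_{\le k}|\ge0 \tag{7}$$

in $P_k$. Note that $\delta_d=|X|$. Let $\gamma=\delta_0+\dots+\delta_{d-1}$. Every $A\subseteq\Sigma$ satisfies $\sum_{k<d}|A_{\le k}|=d|A|-c(A)$. So

$$\gamma=d|X|-c(\Sigma)+c(U)+c(U').$$

Counting edges gives $\sum_v(\tau_v(S)+\tau_v(T))=e(G)+e(S,T)-e(X)$. Also, $e(G)=c(\Sigma)$ by (3). Hence,

$$\gamma+\beta+\beta'=b-e(X)\le b. \tag{8}$$

All three terms on the left are nonnegative.

### 3.2 From Subspaces to Sets

Let $\omega$ be an integer weight on $\Sigma$. The *top part* of a nonzero function is the sum of its terms of greatest weight. For a space $V$, let $\operatorname{top}_\omega V$ be the span of the top parts of its members. Let $F_{\le k}$ and $F_{>k}$ be the spans of the monomials with weight at most $k$ and greater than $k$. The part of $\operatorname{top}_\omega V$ of weight $k$ is isomorphic to $(V\cap F_{\le k})/(V\cap F_{\le k-1})$. So $\operatorname{top}_\omega V$ has the same dimension as $V$.

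Define

$$V_0=\operatorname{top}_{|\cdot|}V_S,\qquad V_j=\operatorname{top}_{\omega_j}V_{j-1}\quad(1\le j\le\ell),$$

and define $V'_j$ from $V_T$ in the same way. Taking these successive top parts of a function preserves its leading set. So each $V_j$ has leading sets $U$, and $V_\ell$ is the span of the monomials of $U$. Thus,

$$|U\cap U'|=\dim(V_\ell\cap V'_\ell). \tag{9}$$

We follow the intersection through the steps. By (7), the degree $k$ part of $V_0+V'_0$ has codimension at most $\delta_k$ in the span of the monomials of $\Sigma_k$. So $V_0+V_0'$ has codimension at most $\gamma+|X|$ among all functions. The dimensions of $V_0$ and $V_0'$ sum to $|\Sigma|-|X|$. Hence,

$$\dim(V_0\cap V'_0)\le\gamma. \tag{10}$$

Now fix $j\ge1$, and write $V=V_{j-1}$ and $\omega=\omega_j$. Let $U^*$ be the leading sets of $V_S$ under the order in which only the $j$th sign is negative. Under that order, they are also the leading sets of $\operatorname{top}_{-\omega}V$. Reading off the dimensions of the parts of $\operatorname{top}_{\omega}V$ and $\operatorname{top}_{-\omega}V$,

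$$\dim(V\cap F_{\le k})=|\{Z\in U:\omega(Z)\le k\}|,$$

$$\dim(V\cap F_{>k})=|\{Z\in U^*:\omega(Z)>k\}|.$$

So the space $E_k=(V\cap F_{\le k})\oplus(V\cap F_{>k})$ has codimension

$$|\{Z\in U:\omega(Z)>k\}|-|\{Z\in U^*:\omega(Z)>k\}|$$

in $V$. Sum over $k\ge0$. Then use (4) for $U$, and use (4) and (6) for $U^*$.

$$\sum_k\operatorname{codim}E_k=\sum_{v\in W_j}\bigl(c_v(U)-c_v(U^*)\bigr)\le\sum_{v\in W_j}\bigl(\tau_v(S)-c_v(U^*)\bigr)\le\beta. \tag{11}$$

If a function lies in every $E_k$, then each of its parts of constant weight lies in $V$, so the function lies in $\operatorname{top}_\omega V=V_j$. Hence, $V_{j-1}\cap V_j$ has codimension at most $\beta$ in $V_j$. Likewise, $V'_{j-1}\cap V'_j$ has codimension at most $\beta'$ in $V'_j$. So

$$\dim(V_j\cap V'_j)\le\dim(V_{j-1}\cap V'_{j-1})+\beta+\beta'. \tag{12}$$

Combine (9), (10), (12), and (8).

$$|U\cap U'|\le\gamma+\ell(\beta+\beta')\le\ell b.$$

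We have proved the following.

**Theorem 1** *Let $G$ be ample, and let $S,T\subseteq G$ be disjoint, with cost $b$. There are families $U$ and $U'$, closed upward in $\Sigma$, such that $|U|=|S|$, $|U'|=|T|$, and*

$$|U\cap U'|\le2b\log|G|,\qquad |\Sigma_{<d}|-|U_{<d}|-|U'_{<d}|\le b. \tag{13}$$

### 3.3 Expansion from Shattered Sets

From now on, label the two sets so that $s=|S|\le|T|$, and let $o=|U\cap U'|$. Exactly $o+|X|$ members of $\Sigma$ lie in neither $U$ nor $U'$.

Join two members of $\Sigma$ if they differ by one element. Let $h(\Sigma)$ be the edge expansion of this graph, i.e., the least ratio of boundary edges to size over nonempty families with at most $|\Sigma|/2$ members.

Each boundary edge of $U$ joins some $Y\notin U$ to some $Y\cup\{v\}\in U$. If $Y\in U'$, then the upper end lies in $U\cap U'$. Otherwise, the lower end lies in neither family. Each set meets at most $n$ edges, and $|X|\le b$. So

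$$h(\Sigma)\,s\le n(2o+|X|)\le5nb\log|G|.$$

**Theorem 2** *For every ample class $G$ and all disjoint $S,T\subseteq G$,*

$$b\ge\frac{h(\Sigma)}{5n\log|G|}\min(|S|,|T|). \tag{14}$$

Since $\log|G|\le n$, the loss is polynomial in $n$ for every VC dimension. Some loss is necessary. For thresholds on a line, $G$ is a path and $\Sigma$ is a star.

### 3.4 Maximum Classes

Now let $G$ be maximum, with $n\ge100d^3$. Using both parts of (13) gives a sharp bound.

If $A$ is closed upward in $\Sigma$, then $(n-k)|A_k|\le(k+1)|A_{k+1}|$ for $k<d$. Sum over $k$.

$$|A_{<d}|\le\frac{2d}{n}|A|\le0.02|A|. \tag{15}$$

Call a set of size $d-1$ *mixed* if it lies in neither $U$ nor $U'$. By (13), and by (15) applied to $U\cap U'$,

$$\text{number of mixed sets}\le b+\frac{2do}{n}. \tag{16}$$

We bound this number from below by a variance argument, in the spirit of Talagrand's isoperimetric inequality [14]. Draw $z_1,\dots,z_d$ independently and uniformly from $[n]$. Let $f=1$ if they are distinct and form a member of $U$, and let $f=0$ otherwise. Let $\alpha=Ef=|U_d|\,d!/n^d$. Define

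$$\Delta_k=E[f\mid z_1,\dots,z_k]-E[f\mid z_1,\dots,z_{k-1}].$$

Then $\alpha(1-\alpha)=\sum_kE[f\Delta_k]$.

Condition on $z_1,\dots,z_{k-1}$. The projections of $f$ onto the mean-zero functions of $z_k$, of $z_{k+1}$, and so on to $z_d$, are orthogonal. They have equal norms because $f$ is symmetric, and the first is $\Delta_k$. By Bessel's inequality,

$$E[\Delta_k^2\mid z_1,\dots,z_{k-1}]\le\frac1{4(d-k+1)}.$$

Let $z_{-k}$ denote all draws except $z_k$, and let $p=E[f\mid z_{-k}]$. Given $z_{-k}$, the variable $\Delta_k$ has mean zero, so we may replace $f$ by $f-p$. The Cauchy-Schwarz inequality and the bound $|\Delta_k|\le1$ give

$$E[f\Delta_k\mid z_{-k}]\le\min\Bigl(\frac1{4\sqrt{d-k+1}},\ 2p(1-p)\Bigr). \tag{17}$$

Use the first bound when $z_{-k}$ forms a mixed set. These bounds sum over $k$ to at most $\sqrt d/2$. Use the second bound in the remaining cases.

1. If $z_{-k}$ has a repeated entry, then $p=0$.
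2. If $z_{-k}$ forms a member of $U$, then $f=0$ only when $z_k$ repeats an entry. So $1-p\le d/n$.
3. If $z_{-k}$ forms a member of $U'$, then $f=1$ only when the draws form a member of $U\cap U'$.

Together, these cases contribute at most $\alpha d/n+o\,d!/n^d$ to $E[p(1-p)]$. Sum (17) over $k$, use (16), and multiply by $n^d/d!$.

$$|U_d|\Bigl(1-\alpha-\frac{2d^2}{n}\Bigr)\le\frac{n}{2\sqrt d}\Bigl(b+\frac{2do}{n}\Bigr)+2do\le\frac{nb}{2\sqrt d}+3do. \tag{18}$$

By (15), $|U_d|\ge0.98s$ and $\alpha\le s/\binom nd\le0.5/0.98$. So the left side of (18) is at least $0.46s$.

By (13), $o\le2bd\log(n+1)$. Also, $\log(n+1)\le3.2\,n^{1/6}$ for $n\ge100$, and $d\le(n/100)^{1/3}$. This gives $d^{5/2}\log(n+1)\le0.07n$. So the right side of (18) is at most $0.92\,nb/\sqrt d$. Hence,

$$b\ge\frac{\sqrt d}{2n}\,s. \tag{19}$$

Small sets expand faster. The family $D=\Sigma\setminus U'$ is closed downward and has at least $s$ members. List the members of $D_d$ as increasing sequences. The Loomis-Whitney inequality [10] gives $|D_{d-1}|^d\ge|D_d|^{d-1}$. Either $D_d$ or $D_{<d}$ has at least $s/2$ members, so $|D_{<d}|\ge\frac12s^{1-1/d}$. By (13) and (15),

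$$b\ge|D_{<d}|-|U_{<d}|\ge\tfrac12s^{1-1/d}-\frac{2ds}{n}.$$

If $s^{1/d}\le n/(8d)$, this is at least $\frac14s^{1-1/d}$. Otherwise, (19) gives $b\ge s^{1-1/d}/(16\sqrt d)$.

**Theorem 3** *Let $G$ be a maximum class of VC dimension $d$ on $n\ge100d^3$ inputs. For all disjoint nonempty $S,T\subseteq G$, with $s=\min(|S|,|T|)$,*

$$b\ge\frac{\sqrt d}{2n}\,s\qquad\text{and}\qquad b\ge\frac{s^{1-1/d}}{16\sqrt d}. \tag{20}$$

The regions of $n$ hyperplanes in general position in $R^d$ form a maximum class. So the second bound extends Marc's inequality to every dimension.

### 3.5 Neighbors and Random Walks

Theorems 2 and 3 give bounds of the form $b\ge\kappa\min(|S|,|T|)$, with $\kappa\le1$. We draw three consequences.

For any $S\subseteq G$, let $\partial S$ be the set of edges leaving $S$. Let $N(S)$ be the set of patterns outside $S$ that have a neighbor in $S$. Let $s=\min(|S|,|G\setminus S|)$. First take $T=G\setminus S$. Then take $X=N(S)$, which gives $d|N(S)|\ge\kappa(s-|N(S)|)$. We obtain

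$$|\partial S|\ge\kappa s,\qquad |N(S)|\ge\frac{\kappa s}{2d}. \tag{21}$$

Next, let $\lambda$ be the second smallest eigenvalue of the Laplacian of $G$. We use Cheeger's argument [9] with the weighted form of (2) from [7]. Take an eigenvector that is positive on at most half of $G$, and let $f$ be its positive part, scaled so that $\sum f^2=1$. Write $f,f'$ for the values at the two ends of an edge. Then $\sum_{\text{edges}}(f-f')^2\le\lambda$. Applying (21) and (2) to the level sets of $f^2$ gives

$$\sum_{\text{edges}}|f^2-f'^2|\ge\kappa,\qquad\sum_{\text{edges}}\min(f,f')^2\le d.$$

Since $|f^2-f'^2|=(f-f')^2+2|f-f'|\min(f,f')$, we get $\kappa\le\lambda+2\sqrt{\lambda d}$. Hence,

$$\lambda\ge\frac{\kappa^2}{9d}. \tag{22}$$

This step uses only the edge bound and (2), so it does not require $G$ to be ample.

The *single-change walk* picks an input uniformly and, with probability $1/2$, changes its output if the result lies in $G$. The walk is lazy and symmetric, and its spectral gap is $\lambda/(2n)$. So from any starting pattern, it is within total variation distance $\epsilon$ of uniform after

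$$O\bigl(nd\kappa^{-2}\log(|G|/\epsilon)\bigr) \tag{23}$$

steps [9]. Under the conditions of Theorem 3, $\lambda\ge1/(36n^2)$, with no dependence on $d$.

## 4 Application to Separating Planes

For inputs $\mathbf x^1,\dots,\mathbf x^n$ and fixed offsets $a_1,\dots,a_n$, consider the patterns

$$y_v=\begin{cases}1&\mathbf w\cdot\mathbf x^v-t\ge a_v\\0&\text{otherwise}\end{cases} \tag{24}$$

as $\mathbf w$ and $t$ vary. Zero offsets give the ordinary separating planes.

### 4.1 Using Theorem 2

First, let the inputs be arbitrary. Each input defines a hyperplane in the space of parameters $(\mathbf w,t)$. Call the offsets *generic* if the hyperplanes of an affinely dependent set of inputs never share a point. Almost all offsets are generic, including arbitrarily small ones.

For generic offsets, the patterns correspond to the regions of the arrangement, and their number equals the number of affinely independent sets of inputs [15]. Applying this count to each subset of the inputs shows that exactly the independent sets are shattered. So $G$ is ample, and $\Sigma$ is the family of independent sets of a matroid.

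To bound $h(\Sigma)$, we use two published facts. Take $n$ extra elements. For $Z\in\Sigma$ and each set $Y$ of $n-|Z|$ extra elements, give $Z\cup Y$ weight $\mu(Z\cup Y)=1/\binom n{|Z|}$.

1. The generating polynomial of $\mu$ is strongly log-concave, since it is the polarization of the Lorentzian polynomial $\sum_{Z\in\Sigma}z_0^{n-|Z|}\prod_{v\in Z}z_v$ [5].
2. For strongly log-concave weights on sets of size $n$, consider the walk that removes a uniformly chosen element and then adds one in proportion to the resulting weight. Its spectral gap is at least $1/n$ [1].

In terms of a function $f$ with weighted mean $\bar f$, the gap says that

$$\sum_A\mu(A)(f(A)-\bar f)^2\le\sum_{|R|=n-1}\ \min_c\sum_{A\supset R}\mu(A)(f(A)-c)^2.$$

Let $f$ depend only on $Z$. Each $Z$ occurs in $\binom n{|Z|+1}$ sets $R$. For these sets, choose $c=f(Z)$.

$$\sum_{Z\in\Sigma}(f(Z)-\bar f)^2\le\sum_{\text{edges of }\Sigma}(f-f')^2.$$

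Taking $f$ to be an indicator gives $h(\Sigma)\ge1/2$. Now apply Theorem 2.

**Theorem 4** *Let $G$ be an ample class whose shattered sets form a matroid. Then bounds (21), (22), and (23) hold with*

$$\kappa=\frac1{10n\log|G|}\ge\frac1{10n^2}. \tag{25}$$

*This covers every maximum class. It also covers the class (24) for arbitrary inputs, in any dimension, with generic offsets.*

The inputs in (24) may be the hidden-unit outputs of a neural network. So the theorem applies to the final layer of any network, with the other layers held fixed and generic offsets added.

### 4.2 Using Theorem 3

Now take zero offsets and $n\ge d+2$ inputs in general position in $R^d$. The class $G$ has VC dimension $d+1$ and $2\sum_{i\le d}\binom{n-1}i$ patterns [6]. It is not ample.

Fixing output $v$ splits $G$ into two halves of equal size. In either half, we can normalize $\mathbf w\cdot\mathbf x^v-t=\pm1$. So each half consists of the regions of $n-1$ hyperplanes in general position in $R^d$, and it is a maximum class of VC dimension $d$.

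Let $S\subseteq G$ have size $s$, with $1\le s\le|G|/2$. Let $R_v$ be the union of those halves for input $v$ in which $S$ holds a majority. Let

$$r_v=|S\triangle R_v|=\sum_{\text{halves }H}\min(|S\cap H|,|H\setminus S|).$$

By Theorem 4, $|\partial S|\ge\kappa r_v$, with $\kappa$ as in (25). If $R_v$ is $\emptyset$ or $G$, then $r_v\ge s$. Otherwise, every edge in direction $v$ lies in $\partial S$ or meets $S\triangle R_v$, so $e_v(G)\le|\partial S|+r_v$. The graph is connected, and $e_v(G)$ does not depend on $v$, so $e_v(G)\ge s/n$. In both cases,

$$|\partial S|\ge\frac{s}{20n^2\log|G|}. \tag{26}$$

For $n>100d^3$, we show that some $v$ has $r_v\ge s/5$. Suppose not. Then every $R_v$ is a half. Also, $|R_1\triangle R_v|<2s/5\le|G|/5$, so $|R_1\setminus R_v|<|R_1|/5$. Say that a pattern *violates* $v$ if it lies outside $R_v$. Then the patterns in $R_1$ average fewer than $(n-1)/5$ violations.

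Now consider the arrangement whose regions form $R_1$. Each of its lines contains $n-d$ vertices, at which the remaining hyperplanes cross it. Take the vertices on a line that strictly violate at most $k$ hyperplanes. At most $k+1$ of them have a crossing hyperplane that is violated to its left, because the leftmost such vertex violates the hyperplanes of all the others. The same holds for the right. So at most $2(k+1)$ vertices on the line have $k$ or fewer violations. Hence, the vertices average at least $(n-d-2)/4$ violations, on each line and therefore overall.

For a generic height function, each vertex is the lowest point of exactly one region, and this region has at least as many violations as the vertex. By (15), these regions make up at least $0.98$ of $R_1$. So the average over $R_1$ is at least $0.98(n-d-2)/4>(n-1)/5$, a contradiction.

Choose $v$ with $r_v\ge s/5$. Apply Theorem 3 and (21) to both halves, and add the bounds. Then use (22) with VC dimension $d+1$.

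**Theorem 5** *For separating planes on $n\ge d+2$ inputs in general position in $R^d$, bound (26) holds, and the single-change walk mixes in time polynomial in $n$, uniformly in $d$. If $n>100d^3$, then every set $S$ of $s$ patterns, $1\le s\le|G|/2$, satisfies*

$$|N(S)|\ge\frac{s}{20n\sqrt d},\qquad|\partial S|\ge\max\Bigl(\frac{\sqrt d\,s}{10n},\ \frac{s^{1-1/d}}{80\sqrt d}\Bigr). \tag{27}$$

*In this range, $\lambda\ge1/(1800n^2)$.*

## 5 Analysis

We test the bounds with three examples. All implied constants are absolute.

First, the neighbor bound in (27) is optimal. Let $n>100d^3$ be odd, and take $\mathbf x^v=(v,v^2,\dots,v^d)$. The patterns are the strings with at most $d$ changes between consecutive outputs. Let $F$ be the sum of $\min(i,n-i)$ over the positions $i$ with $y_i\ne y_{i+1}$.

Among patterns with at least $d-1$ changes, an edge moves one change by one position, or it adds or removes a change at an end. So it alters $F$ by at most 1. Let $S$ consist of those patterns with at least $d-1$ changes for which $F$ is below its median. Then each member of $N(S)$ has $F$ equal to the median or has at most $d-2$ changes.

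A sum of $d$ independent uniform variables on $\{1,\dots,(n-1)/2\}$ has point masses $O(1/(n\sqrt d))$. Requiring distinct positions changes this by a bounded factor. So patterns of the first kind form a fraction $O(1/(n\sqrt d))$ of $G$. Patterns of the second kind form a fraction $O(d^2/n^2)$, which is smaller. Both $S$ and its complement hold a constant fraction of $G$. Hence, $|N(S)|=O(s/(n\sqrt d))$.

Second, both bounds in Theorem 3 are optimal, even for cuts through edges. Let $d$ and $n\ge100d^3$ be odd. Write a pattern as $(Y,\sigma)$, where $Y\subseteq[n-3]$ lists the ones among the first $n-3$ outputs and $\sigma$ holds the last three. Let $j$ count the members of $Y$ in the first half of $[n-3]$, and let $j_0=(d-1)/2$. Allow the following patterns.

| size of $Y$ | $j<j_0$ | $j=j_0$ | $j>j_0$ |
|---|---|---|---|
| $d$ | 000 | 000 | 111 |
| $d-1$ | 000, 100, 010, 001 | 000, 100, 110, 111 | 111, 110, 101, 011 |
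| $d-2$ | all but 011 | all but 001 | all but 001 |
| at most $d-3$ | all | all | all |

The set of allowed $\sigma$ shrinks as $Y$ grows, and its VC dimension is at most $d-|Y|$. So the class has VC dimension at most $d$. It has $\sum_{i\le d}\binom ni$ patterns, so it is maximum.

Let $S$ consist of the patterns in which $\sigma$ has a majority of zeros. Each side contains half the patterns with $|Y|=d$. The cut has one edge for each $Y$ with $|Y|=d-1$ and $j=j_0$, and at most six edges for each smaller $Y$. Hence,

$$|\partial S|=O\Bigl(\frac1{\sqrt d}\cdot\frac dn+\frac{d^2}{n^2}\Bigr)|G|=O\Bigl(\frac{\sqrt d\,s}{n}\Bigr)=O\Bigl(\frac{s^{1-1/d}}{\sqrt d}\Bigr).$$

Third, some form of general position is necessary. Let $\mathbf e^0,\dots,\mathbf e^m$ be the standard basis vectors. Take the $n=2m$ inputs $\mathbf e^i\pm\mathbf e^0$, for $1\le i\le m$, with zero offsets. Each pair can receive outputs 00, 11, 10, or 01, except that 10 and 01 cannot both occur in one pattern. The $3^m-2^m$ patterns that contain a 10 form less than half of the class, and they have only $2m2^{m-1}$ boundary edges. So the expansion is exponentially small, although Bax's bound holds for every single pattern. By Theorem 4, arbitrarily small generic offsets remove this bottleneck.

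## 6 Discussion

In an ample class, the shattered sets determine the number of patterns. Theorem 2 shows that they also limit how badly the patterns can be connected. In particular, a class that attains the maximum growth function cannot split into large, nearly isolated clusters.

These results concern the structure of the class, and they do not by themselves tighten the numerical error bounds of [4]. The walk we analyze also ignores labels. The patterns of an ample class that fit a training set form another ample class [3], so Theorem 2 applies to them. However, their shattered sets need not form a matroid.

Three questions remain open. We do not know whether the factor $\log|G|$ is needed in Theorem 2, whether Theorem 3 holds for all $n\ge2d$, or whether every bottleneck in $\Sigma$ forces one in $G$.
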